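# Minimax Delay for Detecting a Change from Identity Covariance in High-Dimensional Data with Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a covariance change can be detected under moment conditions alone. The observations are independent $p$-dimensional linear transforms of independent latent variables with bounded $q$th moments, $q\ge4$. Their covariance changes from the identity to an unknown matrix. Its relative Frobenius distance from the identity lies between constants $\theta$ and $\Theta$, and its operator norm is at most $b_p=o(\sqrt p)$. Suppose that $b_p\gg\sqrt{p/\log p}$, or that $q=4$ and $b_p\ge2+\theta^2$. As $p$ and the average run length $\gamma$ diverge at arbitrary rates, the minimax expected detection delay is asymptotic to

$$\max\left\{2\sqrt{\frac{\log\gamma}{\theta^2-\log(1+\theta^2)}},\ \ \frac{4\log\gamma}{q\log p}\right\}.$$

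Heavy tails therefore cost nothing to first order until $\log\gamma$ reaches an explicit multiple of $\log^2p$. Beyond that point they alone determine the delay. It follows that no stopping rule can meet both the run length and the delay guarantees of Li and Li (2019) without a condition linking the threshold to $\log p$.

**Keywords:** Change-point detection; heavy tails; high-dimensional data; minimax lower bound.

## 1. Introduction

An online change-point procedure is judged by its average run length (ARL) when nothing changes and by its expected detection delay (EDD) when something does. For two fixed, known distributions the best tradeoff is classical. An ARL of $\gamma$ costs a delay asymptotic to $\log\gamma$ divided by the Kullback–Leibler divergence (Lorden 1971; Pollak 1985; Lai 1998).

Less is known when the change is in a large covariance matrix. Xie, Xie and Moustakides (2020) treat Gaussian spiked models. Moen (2025) treats sub-Gaussian data and obtains delays that are optimal up to a logarithmic factor for changes of moderate size. Bao et al. (2026) monitor Fisher matrices under $4+\delta$ moments at a fixed false alarm probability. For Gaussian data at a fixed level, Cai and Ma (2013) give the optimal rate of the offline Frobenius-norm test. We know of no matching upper and lower bounds for the delay of covariance monitoring under moment conditions alone.

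Our starting point is Li and Li (2019). They assume four moments and compare squared inner products in a window of length $H$ with a threshold $a$. For $H$ polynomial in $a$, their ARL formula has logarithm of order $a^2$. For independent data and a change of fixed relative size, their bound on the EDD has order $\sqrt{aH}$, where $a=O(H^r)$ and $1/2\le r<1$. The delay can thus be nearly as small as $\sqrt{\log\gamma}$, and no relation between $p$ and $a$ is imposed. One may ask whether the delay can be reduced further, and how long a run length a few moments can support at this speed.

We answer both questions for independent observations with covariance matrices $\Sigma_i$ and the hypotheses

$$H_0:\ \Sigma_1=\Sigma_2=\cdots=I_p,\qquad H_1:\ \Sigma_1=\cdots=\Sigma_\tau=I_p,\quad \Sigma_{\tau+1}=\Sigma_{\tau+2}=\cdots=\Sigma .$$

There are three contributions, all under the conditions of Section 2.1. First, we prove that no rule improves on the expression in the abstract. Second, we construct a rule that attains it, constant included, without knowing the latent distributions or the mixing matrices. This includes the critical range $\log\gamma\asymp\log^2p$, where a false alarm might combine Gaussian fluctuations with a few extreme latent variables. The main step is to show that such combinations gain nothing. Third, we give an example within the model of Li and Li (2019) in which no rule satisfies both of their guarantees.

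The lower bounds use the change of measure of Lai (1998), which Liang, Tartakovsky and Veeravalli (2023) extended to information that grows faster than linearly. The first term reflects the closeness of Wishart and Gaussian matrices (Jiang and Li 2015; Bubeck et al. 2016). The second comes from hiding the alternative in the tail of the null, a familiar device in robust statistics. The closest such result is in Tang et al. (2026). For a univariate mean change with finitely many moments, they show that a large jump reduces the delay only by the logarithm of its size. Our test also borrows the four-cycle criterion for quasirandomness from Chung, Graham and Wilson (1989).

Section 2 describes the model and the stopping rule. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Modeling heavy tails

We write $|x|$ for the Euclidean norm, $\|x\|_4$ for the $\ell_4$ norm, $\|A\|$ for the operator norm and $\zeta$ for a standard normal variable. Let

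$$X_i=\Gamma_iZ_i,\qquad \Sigma_i=\Gamma_i\Gamma_i^T,\qquad i=1,2,\ldots,$$

where $\Gamma_i$ is an unknown deterministic matrix with $p$ rows and any finite number of columns. All entries $z_{ij}$ of all the vectors $Z_i$ are independent, with mean 0 and variance 1. As in Li and Li (2019), $\Gamma_i$ may vary with $i$. Fix constants $q\ge4$, $K>\mathrm E|\zeta|^q$ and $0<\theta<\Theta$.

**(A1)** $\mathrm E|z_{ij}|^q\le K$ for all $i,j$.

**(A2)** $\theta\le\|\Sigma-I_p\|_F/\sqrt p\le\Theta$ and $\|\Sigma\|\le b_p$, where $b_p=o(\sqrt p)$.

When $\|\Sigma\|_F\asymp\sqrt p$, the requirement $\|\Sigma\|=o(\sqrt p)$ is equivalent to $\mathrm{tr}(\Sigma^4)=o\{\mathrm{tr}^2(\Sigma^2)\}$. This is condition (C2) of Li and Li for independent data. For the minimax statement, the class of alternatives must also be large enough.

**(A3)** Either $b_p^2\log p/p\to\infty$, or $q=4$ and $b_p\ge2+\theta^2$.

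For a stopping rule $T\ge1$, define

$$\mathrm{ARL}(T)=\inf\mathrm E_\infty T,\qquad \mathrm{EDD}(T)=\sup\mathrm E_\tau(T-\tau\mid T>\tau).$$

The infimum runs over all laws under $H_0$ that satisfy (A1). The supremum runs over all $\tau\ge0$ and all laws under $H_1$ that satisfy (A1)–(A2) and $\mathrm P_\tau(T>\tau)>0$. Throughout,

$$L=\log\gamma,\qquad \phi=\frac{\theta^2-\log(1+\theta^2)}4,\qquad \Lambda=\frac q4\log p,\qquad D=\max\left\{\sqrt{L/\phi},\ L/\Lambda\right\}.$$

### 2.2 Test statistic

Fix $\epsilon\in(0,1/8)$ and put $\eta=\epsilon\phi/8$. Choose $\kappa\in(0,\epsilon/48]$ such that $1/\kappa$ is an even integer. Let $\psi(x)=\min(x^2,c)$, where $c$ is so large that

$$\mathrm E\,\psi\big(\sqrt{1+\theta^2}\,\zeta\big)\ge1+\theta^2-\eta/2 .$$

For a block $X_1,\ldots,X_n$, set $R_t=|X_t|^2-p$ and $G_{st}=X_s^TX_t/\sqrt p$. Let $\Psi$ be the $n\times n$ matrix with off-diagonal entries $\psi(G_{st})$ and zero diagonal, and let $\bar\Psi=n^{-2}\mathbf 1^T\Psi\mathbf 1$. The block is *rejected* if

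$$\min_t|R_t|\ge p^{1-4\kappa},\tag{2.1}$$

or if all four of the following hold:

$$\max_{s,t}|R_s-R_t|\le p^{1/2+\kappa},\quad \max_{s\ne t}|G_{st}|\le p^\kappa,\quad \bar\Psi\ge1+\theta^2-\eta,\quad \|\Psi-\bar\Psi\mathbf 1\mathbf 1^T\|\le\eta n.\tag{2.2}$$

**Remark 2.1** Condition (2.1) detects a change in the trace. The third part of (2.2) detects a change in $\mathrm{tr}(\Sigma^2)$, and the other parts protect it from heavy tails. The first excludes a single enormous observation, which would inflate a whole row of $\Psi$. The last excludes an excess that is concentrated on a few observations sharing a large latent variable.

### 2.3 Stopping rule

Let

$$D'=(1+4\epsilon)D,\qquad N=\max\{1,\lfloor D'\phi/\Lambda\rfloor\},\qquad n=\lceil D'/N\rceil .$$

At each time $t\ge Nn$, divide the latest $Nn$ observations into $N$ consecutive blocks of length $n$. The rule $T^*$ stops when at least $(1-\epsilon)N$ of them are rejected. It depends only on $p,\gamma,\theta,q$ and $\epsilon$.

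## 3. Asymptotic Results

### 3.1 Lower bounds for the expected detection delay

**Theorem 1.** Assume (A1)–(A2). Let $p,\gamma\to\infty$, and let $T$ be any rule with $\mathrm{ARL}(T)\ge\gamma$. It may be randomized and may use a pre-change training sample of any size.

(a) If $b_p\ge2+\theta^2$ and $L=O(\log^2p)$, then $\mathrm{EDD}(T)\ge\{1-o(1)\}\sqrt{L/\phi}$.

(b) If $b_p^2\log p/p\to\infty$, then $\mathrm{EDD}(T)\ge\{1-o(1)\}L/\Lambda$. This holds already for one known pair of laws $P$ and $Q$, with i.i.d. $P$ observations before the change and i.i.d. $Q$ observations after it. Every latent variable in this example has fourth moment exactly 3.

(c) If $q=4$ and $b_p\ge1+\theta$, then $\mathrm{EDD}(T)\ge\{1-o(1)\}L/\log p$, even if the post-change law is known to be $N\{0,(1+\theta)I_p\}$.

The change in (c) could be detected in $O(1+L/p)$ steps if the pre-change data were also Gaussian. With only four moments, the gain from the dimension falls from $p$ to $\log p$.

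### 3.2 Average run length and delay of the proposed rule

**Theorem 2.** Assume (A1)–(A2), and let $n,p\to\infty$ with $n\le4\Lambda/\phi$. Put $\mu_n=\min(\phi n^2,n\Lambda)$. Uniformly under $H_0$, a block is rejected with probability at most $e^{-(1-\epsilon)\mu_n}$ for all large $n$ and $p$. Uniformly under $H_1$, a block of post-change observations is rejected with probability tending to one.

The exponent has a simple interpretation. Under $H_0$, it costs about $d\Lambda$ in log-probability for $d$ observations to be linked by large latent variables. This disturbs only the inner products among those observations. Inflating all the others costs $\phi(n^2-d^2)$. The total is concave in $d$, so the cheapest false alarm uses only one of the two mechanisms.

**Theorem 3.** Assume (A1)–(A2). As $p,\gamma\to\infty$ at arbitrary rates, $\mathrm{ARL}(T^*)\ge\gamma$ eventually, and

$$\mathrm{EDD}(T^*)\le\{1+4\epsilon+o(1)\}D .$$

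The same bound holds for $\mathrm E_\tau\{(T^*-\tau)^+\mid X_1,\ldots,X_\tau\}$, uniformly in $\tau$ and in the past.

### 3.3 The minimax delay

**Theorem 4.** Assume (A1)–(A3). As $p,\gamma\to\infty$ at arbitrary rates,

$$\inf_{T:\ \mathrm{ARL}(T)\ge\gamma}\mathrm{EDD}(T)=\{1+o(1)\}\max\left\{\sqrt{L/\phi},\ L/\Lambda\right\}.$$

The transition is at $L=\Lambda^2/\phi$. Below it, the delay does not depend on $q$ or $K$. Above it, the delay does not depend on the size $\theta$ of the change. Assuming more moments moves the transition only by a constant factor.

In the notation of Li and Li (2019), the optimal delay has order $a$ when $a=O(\log p)$. With independent data and a known pre-change covariance, their order $\sqrt{aH}$ can therefore be improved to $a$, and no further. For larger thresholds their bound can be unattainable.

**Corollary 1.** Fix $r\in[1/2,1)$ and let $H=\lceil a^{1/r}\rceil$. Let $a,p\to\infty$ with $\log p=o(a^{(3r-1)/(2r)})$. There are pre-change and post-change laws in the model of Li and Li (2019), with $M=0$, $\beta=0$ and their conditions (C1)–(C2), for which no stopping rule has both the ARL in their Theorem 1 and the worst-case EDD bound in their Theorem 2.

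**Remark 3.1** Taking $r$ close to 1 covers $a\ge(\log p)^{1+\delta}$ for any fixed $\delta>0$. The corollary does not concern the iterated limit in which $p\to\infty$ first.

## 4. Conclusion

Under (A1)–(A3), the minimax delay is the larger of a Gaussian term and a heavy-tail term. The lower bounds persist in any larger model, including one with temporal dependence or an unknown pre-change covariance. The matching upper bound is proved only for independent observations, a known pre-change covariance, and known $\theta$ and $q$. Its proof needs $p^\kappa$ to dominate powers of $\log p$, so we make no claim about the performance of $T^*$ at moderate $p$. Theorem 4 does not settle $M$-dependent data, $q<4$, or $q>4$ with smaller $b_p$.

## 5. Appendix: Technical Details

The letter $C$ denotes constants that depend only on $q,K,\theta,\Theta$ and the tuning constants. Inequalities are asserted for all large $p$. The $j$th column of $\Gamma_t$ is $g_{tj}$. Note that $K>3$ and $\mathrm Ez_{tj}^4\le K$.

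### 5.1 Proof of Theorem 1

The following is a form of the argument of Lai (1998).

**Lemma 1.** Let the observations be i.i.d. $P$ under $\mathrm P_\infty$. Under $\mathrm P_\tau$, let the first $\tau$ observations be i.i.d. $P$. Let the next $n$ be independent of them, with a law $Q_n$ that has density $f_n$ with respect to $P^n$. If $\mathrm E_\infty T\ge\gamma$, there is a $\tau$, not depending on $Q_n$, such that $\mathrm P_\infty(T>\tau)>0$ and, for every $A>0$,

$$\mathrm P_\tau(T\le\tau+n\mid T>\tau)\le Q_n(f_n>A)+An/\gamma .$$

*Proof.* Some multiple $\tau$ of $n$ satisfies $\mathrm P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma$. This is trivial if $n\ge\gamma$. If $n<\gamma$ and there were no such $\tau$, then $\mathrm P_\infty(T>jn)<(1-n/\gamma)^j$ for all $j\ge1$. That would give $\mathrm E_\infty T\le n\sum_{j\ge0}\mathrm P_\infty(T>jn)<\gamma$. For this $\tau$, change measure on the event $\{f_n\le A\}$. ∎

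We may apply the lemma to mixtures of admissible laws. The run length under a mixture is at least $\mathrm{ARL}(T)$, and the conditional delay is a weighted average of admissible conditional delays. A training sample from $P$ acts as independent randomization, which does not affect the proof. Below, $\delta\in(0,1)$ is fixed and is sent to zero at the end.

*Part (a).* Let $P=N(0,I_p)$, $k=\lfloor p/(1+\theta^2)\rfloor$ and $v=p/k$. Take Gaussian post-change data with $\Sigma=v\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $k$. Since $\|\Sigma-I_p\|_F^2/p=v-1\ge\theta^2$ and $v\to1+\theta^2$, condition (A2) holds. Let $n=\lfloor(1-\delta)\sqrt{L/\phi}\rfloor=O(\log p)$.

Both $P^n$ and the mixture $Q_n$ are invariant under a common rotation of the observations. Hence $f_n$ is the likelihood ratio of their Gram matrix, or equivalently of its lower Cholesky factor $(y_{ts})$. The Gram matrix is Wishart under both laws. By Bartlett's decomposition (Muirhead 1982, Theorem 3.2.14), the $y_{ts}$ are independent, and for $s<t$,

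$$P^n:\ \ y_{ts}\sim N(0,1),\quad y_{tt}^2\sim\chi^2_{p-t+1};\qquad\quad Q_n:\ \ y_{ts}\sim N(0,v),\quad y_{tt}^2\sim v\chi^2_{k-t+1}.$$

Under $Q_n$, the off-diagonal contribution to $\log f_n$ has variance $O(n^2)$ and mean

$$\binom n2\frac{v-1-\log v}2=\{\phi+o(1)\}n^2 .$$

For the diagonal, Stirling's formula shows that the density of $v\chi^2_{k-t+1}$ is at most $C/\sqrt p$. It also shows that the density of $\chi^2_{p-t+1}$ is at least $C^{-1}p^{-1/2}e^{-C(x-p)^2/p}$ for $|x-p|\le p/2$. Since $\mathrm E_{Q_n}(y_{tt}^2-p)^2\le Cp$, all $n$ diagonal variables lie in this range with probability tending to one. Their contribution is then at most $O_P(n)$.

Thus $Q_n(f_n>e^{(1-\delta)L})\to0$. Lemma 1 with $A=e^{(1-\delta)L}$ gives $\mathrm{EDD}(T)\ge\{1-o(1)\}n$.

The singularity of $\Sigma$ is inessential. Adding a small enough positive multiple of $I_p$ preserves (A2). It also changes $Q_n$ arbitrarily little in total variation, because $Q_n$ has a density.

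*A reduction for (b) and (c).* Suppose that $P\ge wQ$ as measures, with $w\to0$, and take $Q_n=Q^n$. Then $f_n\le w^{-n}$. Put $n=\lfloor(1-\delta)L/\log(1/w)\rfloor$. If $n\ge1$, Lemma 1 with $A=w^{-n}$ bounds the probability of stopping within $n$ steps by $Le^{-\delta L}\to0$. Hence

$$\mathrm{EDD}(T)\ge\{1-o(1)\}(n+1)\ge\{1-o(1)\}(1-\delta)\frac{L}{\log(1/w)} .$$

This also holds if $n=0$, since the delay is at least 1. It therefore suffices to find $P$ and $Q$ with $\log(1/w)\sim\Lambda$.

*Part (b).* Choose $k\to\infty$ with $k=o(\log p)$ and $p/k=o(b_p^2)$. Let $m=6^k$, and let $u_1,\ldots,u_m\in\mathbb R^k$ be all the $k$-tuples drawn from the list $(-\sqrt3,0,0,0,0,\sqrt3)$. Then $m^{-1}\sum_ju_ju_j^T=I_k$. Put

$$\rho=1+\theta\sqrt{p/k},\qquad \omega=m^{-1}(m\rho)^{-q/2},\qquad \sigma^2=1-\omega m\rho .$$

Let $\xi\in\{0,\pm1\}$ be symmetric and independent of $\zeta$, with $\mathrm P(\xi\ne0)=\omega$. The variable $\tilde z=\sigma\zeta+\sqrt{m\rho}\,\xi$ has variance 1, and

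$$\|\tilde z\|_{L^q}\le\|\zeta\|_{L^q}+m^{-1/q}\le K^{1/q},\qquad \mathrm E\tilde z^4=3+x,\qquad x=\omega(m\rho)^2(1-3\omega)\in(0,1/m].$$

Let $z_1,\ldots,z_m$ be independent. Each is a random sign with probability $\omega'=x/(2+x)$, and is otherwise a copy of $\tilde z$. Then $\mathrm Ez_j^4=3$ and (A1) holds.

Under $P$, let the first $k$ coordinates be $m^{-1/2}\sum_ju_jz_j$, and let the others be independent standard normals. The covariance is $I_p$.

Let $Q$ be the conditional law given that all the $z_j$ are copies of $\tilde z$ and exactly one of them has $\xi\ne0$. Under $Q$, the first $k$ coordinates are i.i.d. copies of $\sigma\zeta+\sqrt\rho\,y$, where $y$ is uniform on the six-term list. We have $\mathrm Ey^2=1$ and $\mathrm Ey^4=3$. Also $\mathrm E|y|^q=3^{q/2-1}\le\mathrm E|\zeta|^q$, by log-convexity of the Gaussian moments. So $Q$ satisfies (A1), with $\zeta$ and $y$ as separate latent variables.

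Its covariance is $\Sigma=\mathrm{diag}\{(\sigma^2+\rho)I_k,I_{p-k}\}$. This satisfies (A2), because $\|\Sigma-I_p\|_F/\sqrt p=\theta+\sigma^2\sqrt{k/p}$ and $\rho=o(b_p)$. Finally, $P\ge wQ$ with $w=(1-\omega')^m\,m\omega(1-\omega)^{m-1}$, and

$$\log(1/w)=\frac q2\log\rho+O(k)\sim\Lambda .$$

*Part (c).* Put

$$\omega=\frac{(K^{1/4}-3^{1/4})^4}{2\theta^2p^2},\qquad \rho=\frac\theta{1-\omega p},\qquad \sigma^2=1-\omega\rho p,$$

so that $\sigma^2+\rho=1+\theta$. Let $Z_i$ have $p$ i.i.d. entries $\sigma\zeta+\xi Y$ with independent ingredients. Here $\xi$ is Bernoulli$(\omega)$, and $Y$ is symmetric with $Y^2\sim\rho\chi^2_p$. The variance is 1. Since $\mathrm EY^4=\rho^2p(p+2)$, Minkowski's inequality gives (A1).

Every sequence of orthogonal matrices $\Gamma_i$ is admissible under $H_0$. Mix over independent Haar matrices, and let $P$ be the resulting law of $X_i$. Given that only the $j$th entry has $\xi=1$, the observation is a $N(0,\sigma^2I_p)$ vector plus the independent vector $Yg_{ij}\sim N(0,\rho I_p)$. Hence $P\ge w\,N\{0,(1+\theta)I_p\}$ with $w=p\omega(1-\omega)^{p-1}\asymp1/p$. This proves Theorem 1. ∎

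### 5.2 Proof of Theorem 2: power

Consider any sequence of post-change laws. For a symmetric matrix $A$ and a vector $u$, direct expansion gives

$$\mathrm{Var}(X_t^TAX_t)\le K\,\mathrm{tr}\{(A\Sigma)^2\},\qquad \mathrm E(u^TX_t)^4\le K(u^T\Sigma u)^2 .$$

By (A2), $\mathrm{tr}(\Sigma^2)\le Cp$ and $\mathrm{tr}(\Sigma^4)\le Cb_p^2\,p=o(p^2)$. Chebyshev's inequality shows that, with probability $1-O(n^2p^{-2\kappa})$,

$$\max_t|R_t-(\mathrm{tr}\,\Sigma-p)|\le p^{1/2+\kappa}/2,\qquad \max_{s\ne t}|G_{st}|\le p^\kappa .$$

This gives the first two parts of (2.2). If $|\mathrm{tr}\,\Sigma-p|\ge2p^{1-4\kappa}$, it also gives (2.1).

Otherwise $\mathrm{tr}(\Sigma^2)/p=1+\|\Sigma-I_p\|_F^2/p+o(1)$. Passing to a subsequence, we may assume that $\mathrm{tr}(\Sigma^2)/p\to v\ge1+\theta^2$. For distinct $s,s',t$, condition on $X_s$ and $X_{s'}$ in

$$(G_{st},G_{s't})=p^{-1/2}\sum_j(X_s^Tg_{tj},\ X_{s'}^Tg_{tj})\,z_{tj}.$$

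The conditional covariance matrix tends in probability to $vI_2$. Indeed, its entries have means $\mathrm{tr}(\Sigma^2)/p$ or $0$, and variances at most $K\,\mathrm{tr}(\Sigma^4)/p^2$. The Lyapunov sum of fourth moments has expectation at most

$$Cp^{-2}\sum_j(g_{tj}^T\Sigma g_{tj})^2\le C\,\mathrm{tr}(\Sigma^4)/p^2\to0 .$$

So the conditional law tends in probability to $N(0,vI_2)$. With $\psi_v=\mathrm E\psi(\sqrt v\,\zeta)$, it follows that

$$\mathrm E\{(\Psi_{st}-\psi_v)(\Psi_{s't}-\psi_v)\mid X_s,X_{s'}\}\to0$$

in $L^1$, uniformly in the indices.

Expand $\mathrm E\,\mathrm{tr}(\Psi-\psi_v\mathbf 1\mathbf 1^T)^4$ as a sum over four-cycles. A cycle with distinct vertices contributes $o(1)$, by conditioning on two opposite vertices. The other cycles contribute $O(n^3)$ in total. Hence $\|\Psi-\psi_v\mathbf 1\mathbf 1^T\|=o_P(n)$ and $\bar\Psi=\psi_v+o_P(1)$. Since $\psi_v\ge1+\theta^2-\eta/2$, the last two parts of (2.2) hold with probability tending to one. ∎

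### 5.3 Proof of Theorem 2: level

Under $H_0$ we have $|g_{tj}|\le1$, $\sum_j|g_{tj}|^2=p$ and $|\Gamma_t^Tx|=|x|$. We use three standard inequalities for finitely many independent centered variables $w_j$, with $\nu\ge2$.

- If the $w_j$ take values in a normed space and $\|w_j\|\le b$, then (Ledoux and Talagrand 1991, Theorem 6.20)
$$\Big(\mathrm E\Big\|\sum_j w_j\Big\|^\nu\Big)^{1/\nu}\le C\nu\Big(\mathrm E\Big\|\sum_j w_j\Big\|+b\Big).\tag{5.1}$$
- For real $w_j$ and an independent copy $(\tilde w_j)$, we have $\|\sum_{i\ne j}a_{ij}w_iw_j\|_{L^\nu}\le4\|\sum_{i,j}a_{ij}w_i\tilde w_j\|_{L^\nu}$. This is decoupling (Vershynin 2018, Theorem 6.1.1 and Remark 6.1.3).
- For real $w_j$, we have $\mathrm E|\sum w_j|^q\le C\{\sum\mathrm E|w_j|^q+(\sum\mathrm Ew_j^2)^{q/2}\}$ (Rosenthal 1970).

**Splitting a latent variable.** Let $h^4\ge4K$. Put $z^+=z$ if $|z|>h$, and $z^+=\mathrm E(z\mid|z|\le h)$ otherwise. Put $z^-=z-z^+$. Then $z^+=\mathrm E(z\mid z^+)$, and $|\mathrm E(z\mid|z|\le h)|\le2K/h^3$. Consequently,

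$$\mathrm Ez^+=0,\qquad \mathrm E|z^+|^q\le K,\qquad \mathrm E(z^+)^2\le2K/h^2,$$

$$|z^-|\le2h,\qquad \mathrm E(z^-\mid z^+)=0,\qquad \mathrm E\{(z^-)^2\mid z^+\}\le1 .$$

Also $\mathrm E(z^-)^2\ge1-2K/h^2$ and $\mathrm E(z^-)^4\le16K$. Given all the $z_{tj}^+$, the $z_{tj}^-$ remain independent.

We first split at $h=p^{1/4}$. Write $X_t=U_t+V_t$, with $U_t=\sum_jg_{tj}z_{tj}^-$ and $V_t=\sum_jg_{tj}z_{tj}^+$. Define

$$J_t=\max_j|g_{tj}|^2z_{tj}^2,\qquad \mathcal B=\{p^{1/2+i\kappa}:\ i=0,1,\ldots,1/(2\kappa)\}.$$

Markov's inequality gives

$$\mathrm P(J_t>B)\le\sum_j\mathrm P(|g_{tj}|^2z_{tj}^2>B)\le KpB^{-q/2}.\tag{5.2}$$

The next lemma relates the observable norm to the largest latent term.

**Lemma 2.** On an event $\mathcal G$ of probability at least $1-e^{-\log^3p}$, the following hold for all $s,t\le n$.

(i) $\|\Gamma_t^TU_s\|_4^2\le p^{1/2+\kappa}$.

(ii) $|V_s|^2\le2|R_s|+6p^{1/2+\kappa}$.

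(iii) For every $B\in\mathcal B$, $J_s\le B$ implies $|R_s|\le5p^\kappa B$.

*Proof.* Let $\nu=\log^3p$. If $\|W\|_{L^\nu}\le C\nu^2b$, then $|W|\le p^{\kappa/2}b$ except with probability $e^{-2\nu}$. We use this fact $O(n^2)$ times, which gives the stated probability. We drop the index $s$.

We have $\mathrm E\|\Gamma_t^TU\|_4^4\le16K\sum_i|g_{ti}|^4\le16Kp$, and each summand $\Gamma_t^Tg_jz_j^-$ has $\ell_4$ norm at most $2p^{1/4}$. By (5.1), the $L^\nu$ norm of $\|\Gamma_t^TU\|_4$ is at most $C\nu p^{1/4}$. This proves (i). In the same way, the $L^\nu$ norm of $|U|$ is at most $C\nu\sqrt p$.

Next, $\mathrm E|U|^2=p+O(\sqrt p)$. The centered diagonal part of the quadratic form $|U|^2$ has variance at most $16Kp$ and summands bounded by $4\sqrt p$. By (5.1), its $L^\nu$ norm is at most $C\nu\sqrt p$.

By decoupling, the off-diagonal part has $L^\nu$ norm at most $4\|U^T\tilde U\|_{L^\nu}$, where $\tilde U$ is an independent copy of $U$. Given $\tilde U$, (5.1) bounds the $L^\nu$ norm of $U^T\tilde U$ by $C\nu(|\tilde U|+p^{1/4}\|\Gamma_s^T\tilde U\|_4)$. The previous bounds then give $\|U^T\tilde U\|_{L^\nu}\le C\nu^2\sqrt p$. Hence we may assume $\big||U|^2-p\big|\le p^{1/2+\kappa}$.

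Given the $z_j^+$, (5.1) bounds the $L^\nu$ norm of $U^TV$ by $C\nu p^{1/4}|V|$. Hence we may also assume $|U^TV|\le p^{1/4+\kappa/2}|V|$. Together these give

$$\big|R-|V|^2\big|\le|V|^2/2+3p^{1/2+\kappa},\tag{5.3}$$

which proves (ii).

On $\{J\le B\}$ we have $V=\sum_jg_jw_j$, where $w_j=z_j^+1\{|g_j|^2z_j^2\le B\}$. Here $|g_jw_j|\le\sqrt B$ and $|\mathrm Ew_j|\le K|g_j|^3B^{-3/2}$. The sum $\sum_jg_jw_j$ thus has mean of length at most $K\sqrt p\,B^{-3/2}\le1$, and total variance at most $2K\sqrt p\le2KB$. By (5.1), its length has $L^\nu$ norm at most $C\nu\sqrt B$. So we may assume $|V|^2\le p^\kappa B$ on $\{J\le B\}$, and (5.3) gives (iii). ∎

**Rejection through (2.1).** On $\mathcal G$, condition (2.1) forces $J_t>p^{1-6\kappa}$ for every $t$. By (5.2), independence and $q\ge4$, this has probability at most

$$(Kp^{1-q/2+3q\kappa})^n\le K^ne^{-(1-12\kappa)n\Lambda}.\tag{5.4}$$

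**A common scale.** Now suppose that $\mathcal G$ and (2.2) hold and (2.1) fails. Then $\max_t|R_t|\le2p^{1-4\kappa}$. Let $B$ be the smallest element of $\mathcal B$ that is at least $\max(p^{1/2+2\kappa},\max_t|R_t|)$. We have $B\le p^{1-3\kappa}$. There are boundedly many possible values, so we fix one and treat it as deterministic.

Call an index $s$ *regular* if

$$|R_s|\le B,\qquad |V_s|^2\le3B,\qquad \max_t\|\Gamma_t^TU_s\|_4^2\le p^{1/2+\kappa}.$$

Regularity depends only on $Z_s$. It implies $|X_s|^2\le2p$ and $\|\Gamma_t^TX_s\|_4\le2\sqrt B$ for all $t$. On the event under study, every index is regular by Lemma 2.

If $B=p^{1/2+2\kappa}$, let $\mathcal J_t$ be the sure event. Otherwise put $B'=p^{-3\kappa}B\in\mathcal B$ and $\mathcal J_t=\{J_t>B'\}$. In the second case, minimality of $B$ and the first part of (2.2) give

$$\min_t|R_t|\ge p^{-\kappa}B/2>5p^\kappa B' .$$

So in both cases every $\mathcal J_t$ occurs, by Lemma 2(iii).

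We now split a second time, at the level

$$h=p^{1/2-\kappa}B^{-1/2}\in[p^{\kappa/2},\,p^{1/4}].$$

From here on $z_{tj}^\pm$ refer to this level, and $X_t^\pm=\sum_jg_{tj}z_{tj}^\pm$. Since $\sqrt{B'}\ge h$, the event $\mathcal J_t$ is determined by the $z_{tj}^+$. Say that $t$ *hits* $s$ if $|X_s^TX_t^+|>\sqrt p/n$.

**Lemma 3.** Fix $t$, and treat the $Z_s$ with $s\ne t$ as fixed.

(i) If $s\ne t$ is regular, then $\mathrm P(\mathcal J_t\text{ and }t\text{ hits }s)\le n^{-1}e^{-(1-12\kappa)\Lambda}$.

(ii) Let $S$ be a set of regular indices other than $t$, with $|G_{ss'}|\le p^\kappa$ for distinct $s,s'\in S$. For fixed $\lambda\in(0,1/2)$,

$$\mathrm E\Big[\exp\Big\{\lambda\sum_{s\in S}\psi(X_s^TX_t^-/\sqrt p)\Big\}\ \Big|\ (z_{tj}^+)_j\Big]\le2(1-2\lambda)^{-|S|/2}.$$

*Proof.* We drop the index $t$ from $g_{tj}$ and $z_{tj}$.

(i) Let $a=\Gamma_t^TX_s$, so that $X_s^TX_t^+=\sum_ja_jz_j^+$. We have $\|a\|_q\le\|a\|_4\le2\sqrt B$ and $|a|^2/h^2\le2p^{2\kappa}B$. For any set $F$ of latent indices, Rosenthal's inequality gives

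$$\mathrm P\Big(\Big|\sum_{j\in F}a_jz_j^+\Big|>\frac{\sqrt p}{2n}\Big)\le Cn^q(p^{2\kappa-1}B)^{q/2}.\tag{5.5}$$

If $B=p^{1/2+2\kappa}$, the right side is $Cn^qp^{-q/4+2q\kappa}$.

Otherwise, on $\mathcal J_t$ some $j$ satisfies $|g_j|^2z_j^2>B'$, and then $z_j^+=z_j$. Write $a=a^U+a^V$, with $a^U=\Gamma_t^TU_s$ and $a^V=\Gamma_t^TV_s$. A hit requires one of three events. We bound each jointly with $\{|g_j|^2z_j^2>B'\}$ and sum over $j$.

- $|\sum_{i\ne j}a_iz_i^+|>\sqrt p/(2n)$. This event is independent of $z_j$. By (5.2) and (5.5), the sum is at most
$$Cn^qp\,(p^{2\kappa-1}B/B')^{q/2}=Cn^qp^{1-q/2+5q\kappa/2}.$$
- $|a_j^Uz_j|>\sqrt p/(4n)$. The sum is at most
$$Cn^q\|a^U\|_4^q\,p^{-q/2}\le Cn^qp^{-q/4+q\kappa/2}.$$
- $|a_j^Vz_j|>\sqrt p/(4n)$. Together with $z_j^2>B'$, this implies $(a_j^V)^2|z_j|^q>p(B')^{q/2-1}/(16n^2)$. Since $|a^V|^2\le3p^{3\kappa}B'$ and $B'\ge\sqrt p$, the sum is at most
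$$Cn^2p^{3\kappa-1}(B')^{2-q/2}\le Cn^2p^{-q/4+3\kappa}.$$

Because $q\ge4$, every bound is at most $Cn^qp^{-q/4+5q\kappa/2}$. Since $n=O(\log p)$ and $e^{-(1-12\kappa)\Lambda}=p^{-q/4+3q\kappa}$, part (i) follows.

(ii) For all real $x$,

$$e^{\lambda\psi(x)}\le(1+p^{-1})\,\mathrm E\big[e^{\sqrt{2\lambda}\,\zeta x};\ |\zeta|\le\log p\big].\tag{5.6}$$

For $|x|\le\sqrt c$ this holds because the expectation equals $e^{\lambda x^2}\mathrm P(|\zeta+\sqrt{2\lambda}\,x|\le\log p)$. It extends to larger $|x|$ because the right side is even and convex in $x$.

Fix $y\in[-\log p,\log p]^S$ and put $\alpha=\sqrt{2\lambda/p}\,\sum_{s\in S}y_s\Gamma_t^TX_s$. Regularity and the bound on $G_{ss'}$ give

$$|\alpha|^2\le2\lambda|y|^2(1+p^{-3\kappa}+np^{\kappa-1/2}),\qquad |\alpha_jz_j^-|\le4np^{-\kappa}\log p .$$

A centered variable with $|W|\le b\le1$ satisfies $\mathrm Ee^W\le\exp\{(1+b)\mathrm EW^2/2\}$. Since $|y|^2\le n\log^2p$, we obtain, uniformly in $y$,

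$$\mathrm E\Big[\exp\Big(\sum_j\alpha_jz_j^-\Big)\ \Big|\ (z_j^+)_j\Big]\le\exp\{\lambda|y|^2+o(1)\}.$$

Apply (5.6) for each $s\in S$ and integrate over a standard normal vector $y$. The result is at most $(1+p^{-1})^ne^{o(1)}(1-2\lambda)^{-|S|/2}$, which proves (ii). ∎

**Grouping the observations.** Open a group with the smallest unplaced index. While some unplaced index hits a member of the open group, append the smallest such index. When none does, close the group and open another.

The outcome is an ordering of $1,\ldots,n$ cut into consecutive groups, and there are at most $n!\,2^n$ outcomes. It has two properties:

- Every index that does not open a group hits an earlier member of its own group.
- No index hits a member of an earlier group.

Fix an outcome with group sizes $n_1,n_2,\ldots$. Let $d=\sum_i(n_i-1)$, and let $N_\times$ be the number of unordered pairs in different groups. Then

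$$2N_\times=n^2-\sum_in_i^2\ge n^2-d^2-2n .\tag{5.7}$$

Let $S_t$ be the set of indices in groups earlier than that of $t$, so that $\sum_t|S_t|=N_\times$.

By the last part of (2.2), the entries of $\Psi$ within the $i$th group sum to at most $\bar\Psi n_i^2+\eta nn_i$. All the entries sum to $\bar\Psi n^2$. Therefore

$$\sum_t\sum_{s\in S_t}\Psi_{st}\ge\bar\Psi N_\times-\eta n^2/2\ge(1+\theta^2)N_\times-\eta n^2 .$$

There are no hits in these pairs, and $\psi$ is $2\sqrt c$-Lipschitz. Hence

$$\sum_t\sum_{s\in S_t}\psi(X_s^TX_t^-/\sqrt p)\ge(1+\theta^2)N_\times-\eta n^2-\sqrt c\,n .\tag{5.8}$$

Let $E_t$ be the event that all indices preceding $t$ in the ordering are regular and satisfy $|G_{ss'}|\le p^\kappa$ in pairs. If $t$ opens a group, let $F_t$ be the sure event. Otherwise, let $F_t$ be the event that $\mathcal J_t$ occurs and $t$ hits an earlier member of its group. Put

$$\lambda=\frac{\theta^2}{2(1+\theta^2)},\qquad W_t=1_{E_t}1_{F_t}\exp\Big\{\lambda\sum_{s\in S_t}\psi(X_s^TX_t^-/\sqrt p)\Big\}.$$

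The variable $W_t$ depends only on $Z_t$ and the latent vectors that precede it. Given those vectors, $F_t$ is determined by the $z_{tj}^+$. We can therefore apply Lemma 3(ii) and then Lemma 3(i), and the two bounds multiply. Conditioning successively along the fixed ordering gives

$$\mathrm E\prod_tW_t\le2^n(1+\theta^2)^{N_\times/2}e^{-(1-12\kappa)d\Lambda}.$$

On the event under study, with this $B$ and this outcome, all $E_t$ and $F_t$ occur and (5.8) holds. Note that $\lambda(1+\theta^2)-\frac12\log(1+\theta^2)=2\phi$. By Markov's inequality and (5.7), the probability of this event is at most

$$\exp\{-\phi(n^2-d^2)-(1-12\kappa)d\Lambda+\eta n^2/2+Cn\}.\tag{5.9}$$

The function $d\mapsto\phi(n^2-d^2)+(1-12\kappa)d\Lambda$ is concave on $[0,n]$. Its minimum is at an endpoint, so it is at least $(1-12\kappa)\mu_n$.

The assumption $n\le4\Lambda/\phi$ gives $\phi n^2\le4\mu_n$. Hence $\eta n^2/2\le\epsilon\mu_n/4$, and the number of choices of $B$ and of the outcome is $e^{O(n\log n)}=e^{o(\mu_n)}$. Also $12\kappa\le\epsilon/4$ and $\mu_n=O(\log^2p)$.

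Adding (5.9) over all choices, together with (5.4) and $\mathrm P(\mathcal G^c)$, bounds the rejection probability by $\exp[-\{1-\epsilon/2-o(1)\}\mu_n]$. This proves Theorem 2. ∎

### 5.4 Proof of Theorem 3

The choices in Section 2.3 give

$$\min(D',\Lambda/\phi)\le n\le2\Lambda/\phi+1,\qquad Nn=\{1+o(1)\}D',$$

so Theorem 2 applies. We also have $N\mu_n\ge(1+4\epsilon)L$. If $N=1$, this follows from $n\ge D'$. If $N\ge2$, then $n\ge\Lambda/\phi$, so $N\mu_n=Nn\Lambda\ge D'\Lambda$.

Under $H_0$, the blocks of a window are independent. Since $\mu_n\to\infty$, a given window raises an alarm with probability at most

$$2^Ne^{-(1-\epsilon)^2N\mu_n}\le e^{-(1-2\epsilon)(1+4\epsilon)L}\le\gamma^{-1-\epsilon}\le\frac1{2\gamma}.$$

Thus $\mathrm P_\infty(T^*\le t)\le t/(2\gamma)$ for all $t\ge0$, which gives $\mathrm E_\infty T^*\ge\gamma$.

Under $H_1$, consider the windows ending at $\tau+Nn,\tau+2Nn,\ldots$. They are independent of each other and of the past. Each block fails to be rejected with probability $o(1)$. By Markov's inequality, each window raises an alarm with probability $1-o(1)$, uniformly. Therefore

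$$\mathrm E_\tau\{(T^*-\tau)^+\mid X_1,\ldots,X_\tau\}\le\{1+o(1)\}Nn .$$

This proves Theorem 3. ∎

### 5.5 Proofs of Theorem 4 and Corollary 1

The upper bound in Theorem 4 follows from Theorem 3, since $\epsilon$ is arbitrary. For the lower bound, pass to a subsequence on which the same term attains the maximum in $D$. If it is the first term, then $L\le\Lambda^2/\phi$ and Theorem 1(a) applies. If it is the second, (A3) allows us to use Theorem 1(b) or 1(c). ∎

For Corollary 1, take $P$ and $Q$ from Theorem 1(b) with $q=4$. The observations are independent, and all latent fourth moments equal 3. Both covariance matrices are positive definite and satisfy $\mathrm{tr}(\Sigma_i^4)=o\{\mathrm{tr}^2(\Sigma_i^2)\}$. Thus the conditions of Li and Li hold with $M=0$ and $\beta=0$.

Their ARL is asymptotic to $H+\int_H^\infty\exp(-2e^{g})\,dt$, where

$$g=u(u-a)+\log u+O(1),\qquad u=\sqrt{2\log(t/H)} .$$

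The integrand tends to one uniformly on $1\le u\le a-1$, so this ARL eventually exceeds $e^{a^2/3}$. By Theorem 1(b), any rule with such an ARL has worst-case delay at least $\{1-o(1)\}a^2/(3\log p)$.

Their delay bound is $2+\{1+o(1)\}\sqrt{aH\sigma_{H,0,0}}/\|\Sigma-I_p\|_F$, where the null standard deviation of their statistic satisfies $\sigma_{H,0,0}=O(p)$. This bound is $O(a^{(1+1/r)/2})$, which is $o(a^2/\log p)$ by assumption. The two guarantees are therefore incompatible. ∎
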